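# Stochastic Localization of Binary Quadratic Distributions Mixes Beyond the Top Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic localization (SL) reduces sampling from a binary quadratic distribution (BQD) to sampling from a sequence of posteriors. Wang, Cui, Zhao and Yu proved a Poincaré inequality for these posteriors once the external field exceeds twice the largest absolute row sum $R$ of the interaction matrix $J$. This requires a signal-to-noise ratio $\tau$ of order $R+\log N$. We show that, for every BQD and every $\varepsilon>0$,
$$\tau\ \ge\ \lambda_{\max}(J)+\varepsilon\|J\|+C_\varepsilon\log\log N$$
suffices. With high probability the Poincaré constant is then $O_\varepsilon(N^{C_\varepsilon(1+\|J\|)/\tau})$, and for bounded $\|J\|$ Glauber dynamics mixes from every initial state in $N^{1+o(1)}$ steps. The coefficient of $\lambda_{\max}(J)$ is optimal, and so is the order of the exponent. The term $\log\log N$ can be replaced by a constant if the row sums are bounded, or if principal submatrices of logarithmic size have small norm.

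## 1. Introduction

We study Gibbs measures of the form
$$\nu(x)\propto \exp\big(\tfrac12\langle x,Jx\rangle+\langle b,x\rangle\big),\qquad x\in\{-1,1\}^N, \tag{1}$$
where $J$ is symmetric with zero diagonal. These binary quadratic distributions include Ising models, spin glasses and the Gibbs measures of quadratic binary optimization problems. In the notation of Wang et al. (2025), $J=-\beta W$.

An SL sampler observes $X\sim\nu$ through Gaussian noise at an increasing signal-to-noise ratio $\tau$, and estimates the posterior mean at each step. Every posterior is a BQD with the same $J$ and a random field $h$. Wang et al. (2025) proved Poincaré inequalities for it under a Dobrushin-type condition. Read coordinatewise, the condition is
$$\min_i|h_i|\ge 2R,\qquad R=\max_i\sum_j|J_{ij}|.$$
When $b=0$ and $R\ge1$, this holds with high probability only if $\tau=\Omega(R+\log N)$. The row sum $R$ can be of order $\sqrt N\|J\|$. Moreover, at a large multiple of $\log N$ the signs of the observation already reveal $X$. Better bounds have been published for lattices and for matrices whose linear-size submatrices are all small (Section 5). This leaves the following question.

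*For an arbitrary BQD, how far must localization proceed before local samplers mix rapidly on the posterior?*

We determine the worst-case answer up to a factor $1+\varepsilon$ and an additive $O_\varepsilon(\log\log N)$: it is the top eigenvalue of $J$. Theorem 4.2 gives a full Poincaré inequality and a worst-start mixing bound, with no assumption on the graph, the signs of the couplings, or $b$. Theorem 4.5 shows that the relaxation time can be exponential slightly below this threshold, and that the exponent above it has the right order.

## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ for operator norm. For $U\subset[N]$, the vector $x_U$ is $x$ with the coordinates outside $U$ set to zero, and $x^U$ is $x$ with the coordinates in $U$ flipped. The matrix $J_U$ is the principal submatrix on $U$. The measure (1) with interaction $A$ and field $v$ is $\mu_{A,v}$. Relative entropy is $H(\cdot|\cdot)$ and the quadratic Wasserstein distance is $\mathcal W_2$. Constants $c,C$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$.

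### 2.2 Discrete MCMC Samplers

Glauber dynamics for $\mu$ resamples one uniformly chosen coordinate per step. Put
$$\mathcal E(f)=\sum_i\mathbb E_\mu\operatorname{Var}(f\mid x_{\sim i})=\sum_{\{x,x'\}}\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}(f(x)-f(x'))^2,\qquad \mathcal D(F)=\sum_i\mathbb E_\mu\operatorname{Ent}(F\mid x_{\sim i}),$$
where $\{x,x'\}$ runs over the edges of the cube. We have $\mathcal E(\sqrt F)\le\mathcal D(F)$. The Poincaré constant $C_{\rm P}(\mu)$ is the least constant with $\operatorname{Var}_\mu f\le C_{\rm P}\,\mathcal E(f)$ for all $f$, so the spectral gap is $1/(NC_{\rm P})$. We write $t_{\rm mix}$ for the number of steps needed to reach total variation distance $1/4$ from the worst start.

Let $g_i(x)=\frac12\log(\mu(x^{\{i\}})/\mu(x))$. When site $i$ is chosen, the single-site samplers of Wang et al. (2025) flip it with the following probabilities:

- $e^{2g_i}/(1+e^{2g_i})$ for Glauber dynamics;
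- $\min(1,e^{2g_i})$ for the Metropolis chain;
- $\frac{e^{g_i}}{1+e^{g_i}}\min(1,e^{g_i})$ for the gradient-informed Metropolis–Hastings chain.

### 2.3 SL for Sampling

The observation process is $Y_t=\alpha(t)X+\sigma B_t$, where $X\sim\nu$ and $(B_t)$ is an independent Brownian motion. We parametrize it by $\tau=\alpha(t)^2/(\sigma^2t)$, so our results apply to every schedule $\alpha$. For the classical process, $\tau=t$.

## 3. Binary Quadratic Sampling via Stochastic Localization

By Bayes' rule, the law of $X$ given $Y_t$ is
$$\mu=\mu_{J,h},\qquad h=b+\tau X+\sqrt\tau Z, \tag{2}$$
where $Z$ is a standard Gaussian vector independent of $X$.

Let $x,y$ be configurations that differ exactly on $D$, and let $U\subset D$. We have $g_i(x)=-x_i(Jx+h)_i$, $x=y+2x_D$, and
$$\tfrac12\log\frac{\mu(y)}{\mu(y^U)}=\langle y_U,Jy+h\rangle-\langle y_U,Jy_U\rangle.$$
Since $y_U=-x_U$, these give the identity
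$$\sum_{i\in U}g_i(x)=\frac12\log\frac{\mu(y)}{\mu(y^U)}-\langle x_U,Jx_U\rangle-2\langle x_U,Jx_{D\setminus U}\rangle. \tag{3}$$

**Physical Intuition.** Suppose that $X$ maximizes $\nu$, and ignore the noise. With $y=X$ and $U=D$, the right side of (3) is at least $(\tau-\lambda_{\max}(J))|D|$. Thus for $\tau>\lambda_{\max}(J)$, every other configuration has a favourable flip towards $X$.

With noise, two posterior samples disagree on many sites, and this argument cannot hold for all $D$. We therefore split $D$ into two parts. The first is drawn from a family small enough that the argument survives a union bound. The second is so weakly coupled that it equilibrates on its own.

## 4. Theoretical Analysis

Section 4.1 states the assumption, Section 4.2 the upper bounds, and Section 4.3 the lower bounds. The proofs are in Appendix B.

### 4.1 Setup and Key Assumptions

Let $N\ge3$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$. Write
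$$\lambda=\lambda_{\max}(J),\qquad L=\|J\|,\qquad \Lambda=\log(N/\delta).$$
Then $0\le\lambda\le L\le R$ and $\Lambda>2$.

**Condition 4.1.** At least one of the following holds.

- **(a)** $\tau\ge\lambda+\varepsilon L+C_\varepsilon\log\Lambda$.
- **(b)** $\tau\ge\lambda+\varepsilon L+C_\varepsilon\log(2+R)$.
- **(c)** $\tau\ge\lambda+\varepsilon L+C_\varepsilon$, and $\|J_U\|\le1/64$ whenever $|U|\le6\Lambda$.

### 4.2 Poincaré Inequality for Glauber Dynamics and Metropolis Chains

**Theorem 4.2.** *For every $\varepsilon$ there is $C_\varepsilon$ such that the following holds for all $J$ and $b$. Assume Condition 4.1. Set $\Theta=(N/\delta)^{C_\varepsilon(1+L)/\tau}$ in cases (a) and (b), and $\Theta=1$ in case (c). With probability at least $1-\delta$, the posterior (2) satisfies*
$$\operatorname{Var}_\mu(f)\le C_\varepsilon\Theta\,\mathcal E(f)\quad\text{for all }f,$$
*and its Glauber dynamics satisfies*
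$$t_{\rm mix}\le C_\varepsilon e^{CL}\,\Theta\,N\log(N+\|h\|_1).$$

**Remark 4.3.** Since $(1+L)/\tau\le2/\varepsilon$, the Poincaré constant is always polynomial in $N/\delta$, with degree depending only on $\varepsilon$. Now let $1/\delta$ and $\|h\|_1$ be polynomial in $N$.

- For any $J$ of bounded norm, case (a) gives $C_{\rm P}=N^{o(1)}$ and $t_{\rm mix}=N^{1+o(1)}$ from $\tau=O(\log\log N)$ on.
- Case (b) shows that $\tau\ge(1+\varepsilon)R+C_\varepsilon$ always suffices, with no dependence on $N$.
- Case (c) covers every $J$ with entries at most $1/(384\Lambda)$ in absolute value. For the Sherrington–Kirkpatrick (SK) model at any fixed $\beta$, it applies from $\tau=2\beta(1+\varepsilon)+C_\varepsilon$ on. The Dobrushin-type condition needs $\tau$ of order $\beta\sqrt N$ there.

**Corollary 4.4.** *The Poincaré inequality of Theorem 4.2 holds for the Dirichlet form of the Metropolis chain. With twice the constant, it holds for that of the gradient-informed chain.*

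### 4.3 Sharpness

**Theorem 4.5.** *Let $b=0$.*

1. *Let $\lambda\ge144\varepsilon^{-4}$ and $N\ge4/\varepsilon$. There is $J$ with $\lambda_{\max}(J)=\|J\|=R=\lambda$ such that, for each $\tau\le(1-\varepsilon)\lambda$, we have $C_{\rm P}(\mu)\ge e^N$ with probability at least $1-e^{-cN}$.*
2. *Let $\lambda\ge10$ and $1\le\tau\le\frac18\log N$. There is $J$ with $\lambda_{\max}(J)=\|J\|=R=\lambda$ such that $C_{\rm P}(\mu)\ge N^{\lambda/(32\tau)}$ with probability $1-o(1)$.*

In particular, over all BQDs with $\|J\|\le L$, the transition from exponential to polynomial relaxation occurs at $\tau=(1+o(1))L$ whenever $L/\log\log N\to\infty$.

## 5. Related Work

**Random fields on sparse graphs.** El Alaoui, Eldan, Gheissari and Piana (2026) proved an $N^{o(1)}$ relaxation bound for the ferromagnetic random field Ising model on boxes of $\mathbb Z^d$, and for its localization at a large constant time. Han (2026) proved polynomial mixing on bounded-degree graphs in strong i.i.d. fields. The weak-field islands in Theorem 4.5(2) are the Griffiths mechanism, which the first of these papers also uses for a lower bound.

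**Strong fields in dense models.** Bandeira, El Alaoui and Rödder (2026) and Paliy and Sohn (2026) obtain rapid mixing in large constant fields when all principal submatrices of some linear size are small. For the SK model, inequalities for the localized measure enter the samplers of Davies, Lee, Sandhu and Shi (2026) and of Du, Huang, Mohanty and Rajaraman (2026). We do not claim constant localization time for SK or for lattices as new. Our contribution is the treatment of arbitrary $J$ and the sharp threshold.

**Techniques.** The disagreement set of two replicas carries a zero-field Ising model. This goes back to Lebowitz (1974) and Percus (1975). Bandeira et al. and Paliy and Sohn use it to bound covariances, and Galanis and Štefankovič (2026) use it to prove weak Poincaré inequalities. To handle atypical disagreement sets, we select a subset by the exponential mechanism of McSherry and Talwar (2007). We also use the localization bound of Chen and Eldan (2022), a random paving estimate in the spirit of Bourgain and Tzafriri (1991) and Tropp (2008), and Pham's selector theorem.

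## 6. Conclusion and Discussion

Local samplers mix on the SL posterior of any BQD shortly after the signal-to-noise ratio passes the top eigenvalue of the interaction. We do not know whether the term $\log\log N$ can be removed for every $J$, or whether $\varepsilon\|J\|$ can be replaced by $\varepsilon\lambda+C_\varepsilon\log(2+\|J\|)$. Our Poincaré constant is not claimed to tend to one for large $\tau$, and we do not treat samplers that update all sites at once. As in Wang et al. (2025), the results concern the posterior step and give no guarantee for the early iterations of SL.

## A. Background

### A.1 Consequences of Covariance Bounds

Let $p$ be a measure on a cube, with mean $m(p)$. Suppose that all its exponential tilts have covariance at most $\chi I$. Then the mean is a $\chi$-Lipschitz function of the tilt. By Taylor's formula and entropy duality,
$$\log\mathbb E_pe^{\langle\theta,x-m(p)\rangle}\le\tfrac\chi2|\theta|^2,\qquad |m(p')-m(p)|^2\le2\chi H(p'|p). \tag{4}$$
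The next three lemmas are standard. We include proofs to fix the constants.

**Lemma A.1** (Chen and Eldan, 2022). *Suppose $\operatorname{Cov}(\mu_{sA,v})\preceq\chi I$ for all $s\in[0,1]$ and all $v$. Then each $\mu_{A,v}$ satisfies $\operatorname{Var}f\le e^{2\|A\|\chi}\mathcal E(f)$ and $\operatorname{Ent}F\le e^{2\|A\|\chi}\mathcal D(F)$.*

*Proof.* Let $Q=A+\|A\|I$ and observe $sQ^{1/2}x+B_s$. The posterior at time $s$ has interaction $(1-s)A$. Its expected variance and entropy decrease at the rates
$$\mathbb E|Q^{1/2}\operatorname{Cov}_s(f,x)|^2\qquad\text{and}\qquad\tfrac12\mathbb E\big[|Q^{1/2}\operatorname{Cov}_s(F,x)|^2/\mathbb E_sF\big].$$
By Cauchy–Schwarz and (4), each rate is at most $\|Q\|\chi$ times the quantity itself. At $s=1$ the posterior is a product measure, so both inequalities hold with constant one. Further conditioning can only decrease the expected values of $\mathcal E$ and $\mathcal D$. ∎

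**Lemma A.2.** *If $A$ is block diagonal with blocks of size at most $k$, and $\|M\|\le1/(4k)$, then $\operatorname{Cov}(\mu_{A+M,v})\preceq2kI$ for all $v$.*

*Proof.* Let $Q=M+\|M\|I$, so $0\preceq Q\preceq I/(2k)$. Let $z=Q^{1/2}x+Z$ with $Z$ an independent standard Gaussian. Given $z$ the blocks are independent, so $\Sigma=\operatorname{Cov}(x|z)\preceq kI$. The negative log-density of $z$ has Hessian $I-Q^{1/2}\Sigma Q^{1/2}\succeq I/2$. For a unit vector $u$, the Brascamp–Lieb inequality gives
$$\operatorname{Var}\mathbb E[\langle u,x\rangle|z]\le2\,\mathbb E|Q^{1/2}\Sigma u|^2\le k.$$
Adding the conditional variance proves the claim. ∎

For $\ell>0$, let $d_\ell(p,p')$ be the $\mathcal W_2$ distance between the laws of $\sqrt\ell\,x+Z$ for $x\sim p$ and for $x\sim p'$.

**Lemma A.3.** *If all tilts of $p$ have covariance at most $\chi I$, then $d_\ell(p',p)^2\le2e^{\ell\chi}H(p'|p)$.*

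*Proof.* We use the heat-flow map of Kim and Milman (2012). Since $|x|$ is constant on the cube, the law of $x\sim p$ given $\sqrt\ell\,x+\sqrt sZ$ is a tilt of $p$. The density $p_s$ of this vector therefore satisfies $\nabla^2\log p_s\preceq(-1/s+\ell\chi/s^2)I$.

Run backwards, the flow $\dot z=-\frac12\nabla\log p_s(z)$ maps $p_T$ to $p_1$ with Lipschitz constant at most $T^{-1/2}e^{\ell\chi/2}$. Rescale by $\sqrt T$ and take a subsequential limit as $T\to\infty$. This shows that $p_1$ is an $e^{\ell\chi/2}$-Lipschitz image of a standard Gaussian. Talagrand's transport inequality and data processing finish the proof. ∎

### A.2 Two Quoted Theorems

A family $\mathcal H$ of subsets of a finite set is *$q$-small* if there is a family $\mathcal C$ with $\sum_{T\in\mathcal C}q^{|T|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal C$.

**Lemma A.4** (Pham, Theorem 1.4). *There is an absolute constant $C_0$ with the following property. Suppose $\mathcal H$ is not $q$-small, and give each $G\in\mathcal H$ a probability vector supported on $G$. Let $s\ge1$ be an integer, and let $\Omega$ contain each element independently with probability $C_0sq$. With probability at least $3/4$, one of these vectors gives $\Omega$ mass at least $1-2^{-s}$.*

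**Lemma A.5** (HWI inequality; Otto and Villani, 2000). *If $-\nabla^2\log p\succeq-2LI$, then*
$$H(p'|p)\le\mathcal W_2(p',p)\big(\mathbb E_{p'}|\nabla\log(p'/p)|^2\big)^{1/2}+L\,\mathcal W_2(p',p)^2.$$

## B. Proofs for Main Theorems

**General Proof Sketch.** The proof of Theorem 4.2 has four steps.

- We construct a small family of *witnesses* such that every witness-free set of sites is weakly coupled.
- We remove from the disagreement set of two replicas a random set $S$ that meets all its witnesses. The law of $S$ is stable under single flips.
- We show that a nonempty $S$ contains many strongly favourable flips. This yields the Poincaré inequality.
- We repeat the last step for entropy to bound the mixing time.

Fix the parameters
$$\gamma=\frac\varepsilon8,\quad\eta=\Big(\frac\varepsilon{32}\Big)^2,\quad\kappa=\frac{\gamma^2\eta\,\tau}{100},\quad r=e^{-\kappa},\quad K=\lceil e^{\kappa/2}\rceil,\quad a=r^{-2/\eta},\quad\Gamma=(a/r)^2.$$
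Given any $A_\varepsilon$, Condition 4.1 with $C_\varepsilon$ large enough implies
$$\kappa\ge A_\varepsilon\log(2+L)\ \text{ always},\qquad\kappa\ge A_\varepsilon\log\Lambda\ \text{ in (a)},\qquad\kappa\ge A_\varepsilon\log(2+R)\ \text{ in (b)}. \tag{5}$$
We take $A_\varepsilon$ large. Note that $\Gamma\le e^{\gamma\tau}$ and $(1-\varepsilon/4)(\lambda+\varepsilon L)\ge\lambda+\varepsilon L/2$. We may therefore assume
$$3^{1/\eta}eKr\le\tfrac14,\qquad2e^{-\gamma^2\tau/8}\le r,\qquad2\Gamma e^{-2\gamma\tau}\le\tfrac\eta{200},\qquad(1-2\gamma)\tau>\lambda+16\sqrt\eta L+8. \tag{6}$$
Finally, let $\omega=e^{-4\Lambda}$, so that $\omega\le\delta/(729N)$, and let $m_0=\lceil5\Lambda\rceil\le6\Lambda$.

### B.1 Witnesses

**Lemma B.1.** *Let $0<\zeta\le1\le\bar L$. Let $M$ be a symmetric $N\times N$ matrix with $\|M\|\le\bar L$, and with $\|M_U\|\le\zeta/8$ for $|U|\le m_0$. If $r\le c(\zeta/\bar L)^4$, there is a family $\mathcal C$ with $\sum_{T\in\mathcal C}r^{|T|}\le\omega/2$ such that every $G$ with $\|M_G\|>\zeta$ contains a member of $\mathcal C$.*

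*Proof.* Let $M'$ be the direct sum of $\lceil1/\omega\rceil$ copies of $M$. It satisfies the same norm bounds and has dimension $n\le2e^{5\Lambda}$. Set $p=(\zeta/(16\bar L))^2$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(p)$ variables, and let $\Omega=\{i:\xi_i=1\}$.

*Random submatrices.* The space of $\mathbb R^n$-valued functions of $\xi$ has the orthonormal basis $e_i\psi_U$, where $\psi_U=\prod_{j\in U}(\xi_j-p)/\sqrt{p(1-p)}$. Let $\mathsf X$ be multiplication by $\operatorname{diag}(\xi)$, and define the projection $\Pi$ by $\Pi e_i\psi_U=\mathbf 1_{i\in U}e_i\psi_U$. For $i\notin U$, both operators preserve the span of $e_i\psi_U$ and $e_i\psi_{U\cup\{i\}}$. On this span,
$$\mathsf X-\Pi=\begin{pmatrix}p&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&-p\end{pmatrix}.$$
Hence $\|\mathsf X-\Pi\|=\sqrt p$, and $\|\mathsf XM'\mathsf X-\Pi M'\Pi\|\le2\sqrt p\,\bar L=\zeta/8$.

The operator $\Pi M'\Pi$ acts on $\mathbb R^n\psi_U$ as $M'_U$. So $\mathsf XM'\mathsf X$ has norm at most $\zeta/4$ on polynomials of degree at most $m_0$. The function $(\mathsf XM'\mathsf X)^je_i$ has degree at most $j+1$. Iterating and summing over $i$ gives $\mathbb E\operatorname{tr}(M'_\Omega)^{2m_0}\le n(\zeta/4)^{2m_0}$. Therefore
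$$\mathbb P(\|M'_\Omega\|>\zeta/2)\le n4^{-m_0}<1/2. \tag{7}$$

*The cover.* Let $\mathcal H$ consist of the sets $G$ that lie in a single copy and have $\|M'_G\|>\zeta$. Give $G$ the weights $v_i^2$, where $v$ is a unit eigenvector attaining this norm. If $\Omega$ has mass at least $1-p$, then
$$|\langle v_\Omega,M'v_\Omega\rangle|>\zeta-2\sqrt p\,\bar L>\zeta/2.$$
Take $s=\lceil\log_2(1/p)\rceil\le1/p$. By (7) and Lemma A.4, $\mathcal H$ is $q$-small for $q=p/(C_0s)\ge p^2/C_0\ge r$. The covering sets are nonempty, and those inside a given copy cover that copy. Some copy therefore has a cover of weight at most $\omega/2$. ∎

Call $G\subset[N]$ *$\chi$-good* if $\operatorname{Cov}(\mu_{sJ_G,v})\preceq\chi I$ for all $s\in[0,2]$ and $v\in\mathbb R^G$.

**Lemma B.2.** *There are $\chi\ge2$ and a deterministic family $\mathcal C$ of witnesses with $\sum_{T\in\mathcal C}r^{|T|}\le\omega$ such that:*

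1. *Every set containing no witness is $\chi$-good.*
2. *Either $\chi=2$ and all such sets have $\|J_G\|\le1/8$, or we are in case (a) or (b) and $\chi\le52\Lambda/\kappa$.*
3. *Either $K\ge16(1+\chi L^2)^2$ or $K\ge R$.*

*Proof.* If $\kappa\ge5\Lambda$, take all singletons and $\chi=2$. Assume from now on that $\kappa<5\Lambda$.

*Case (c).* Apply Lemma B.1 with $M=J$ and $\zeta=1/8$, as (5) permits. Lemma A.2 with $k=1$ gives $\chi=2$.

*Case (a).* Let $k=\lceil10\Lambda/\kappa\rceil\le2\Lambda$ and $\vartheta=1/(64km_0)$. Call $ij$ *heavy* if $|J_{ij}|>\vartheta$. Write $J=A+M$, where $A$ consists of the heavy entries.

The rows of $J$ have Euclidean norm at most $L$. So the heavy graph has degree at most $\Delta=1+L^2/\vartheta^2$, and $A$ has absolute row sums at most $L^2/\vartheta$. Thus $\|M\|\le L+L^2/\vartheta$, and $\|M_U\|\le1/(64k)$ for $|U|\le m_0$. By (5), Lemma B.1 applies to $M$ with $\zeta=1/(8k)$.

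Add to its family all sets of size $k+1$ that are connected in the heavy graph. Each is traced by a walk of length $2k$, so by (5) their total weight is at most
$$N\Delta^{2k}r^{k+1}\le rNe^{-\kappa k/2}\le\omega/2.$$
On a witness-free $G$, the heavy components have size at most $k$, and $\|2M_G\|\le1/(4k)$. Lemma A.2 gives $\chi=2k$.

*Case (b).* Let $k=\lceil16\Lambda/\kappa\rceil$. Let $\mathsf G$ be the random graph containing each edge $ij$ independently with probability $\min(1,8|J_{ij}|)$. Call $G$ *bad* if the induced graph $\mathsf G[G]$ has a component of size greater than $k$ with probability greater than $1/N$.

Take $2N^2$ independent copies of $\mathsf G$. Except with probability $2^Ne^{-2N}<1/2$, every bad set contains a $(k+1)$-set that is connected in some copy. There are at most $4^k$ rooted plane trees with $k$ edges, so the expected number of connected $(k+1)$-sets per copy is at most $N(32R)^k$. By Markov's inequality, some family of at most $4N^3(32R)^k$ sets of size $k+1$ covers all bad sets. By (5), its weight is at most $4rN^3e^{-\kappa k/2}\le\omega$.

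Now let $G$ not be bad. Let $x,y$ be independent samples from $\mu_{sJ_G,v}$, with disagreement set $D$. The covariance matrix is $2\,\mathbb E\,x_Dx_D^{\top}$. Given $D$, the field and the cross terms cancel in the product of the two weights, so $x_D\sim\mu_{2sJ_D,0}$.

Use the Edwards–Sokal coupling: open each edge of $D$ with $J_{ij}x_ix_j>0$ with probability $1-e^{-4s|J_{ij}|}$. Given the open graph, flipping a cluster preserves the law of $x_D$. The open graph is dominated by $\mathsf G[G]$. Hence
$$|\operatorname{Cov}_{ij}|\le2\,\mathbb P(i\text{ and }j\text{ are connected in }\mathsf G[G]).$$
The absolute row sums are therefore at most $\chi=2(k+1)$.

In (a) and (b) we have $\chi\le4+32\Lambda/\kappa\le52\Lambda/\kappa$. In every case, property 3 follows from (5). ∎

Let $P$ be the maximum of $\exp(4\chi\|J_G\|)$ over witness-free sets $G$. By property 2,
$$P\le e\,\Theta,\qquad e^{C(1+L)\chi}\le e^{2C(1+L)}\Theta. \tag{8}$$

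### B.2 A Stable Selection Rule

For $\theta\in\mathbb R^N$, rank the sites by decreasing $|\theta_i|$, breaking ties by index. A nonempty set $T$ disjoint from $S$ is an *extension* of $S$ if one of the following holds.

- **(E1)** $T\in\mathcal C$.
- **(E2)** $S\ne\emptyset$, $|T|\ge\eta|S|$, and there is $u\in\{0,\pm1\}^N$ supported in $S$ such that every site of $T$ has rank at most $K|T|$ in $Ju$.

Let $\mathcal S$ consist of $\emptyset$ and all sets obtained from it by repeatedly adding extensions. This family does not depend on $h$.

A set $S$ has at most $3^{|S|}\binom{Km}m\le(3^{1/\eta}eK)^m$ extensions of type (E2) and size $m\ge\eta|S|$. By (6), the sum of $r^{|T|}$ over the extensions of $S$ is at most $\omega+1/3\le1/2$. For $S=\emptyset$ it is at most $\omega$. Consequently
$$\sum_{S\in\mathcal S\setminus\{\emptyset\}}r^{|S|}\le2\omega. \tag{9}$$

For $D\subset[N]$, define a probability measure on $\mathcal S$ by
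$$\pi_D(S)\propto a^{|S|}\,\Gamma^{-|S\setminus D|}.$$
Adding a site to $D$ multiplies each weight by $1$ or $\Gamma$. Hence
$$\pi_{D\cup\{i\}}(S)\le\Gamma\,\pi_D(S). \tag{10}$$
Call $(D,S)$ *regular* if $|S\cap D|\ge|S|/2$ and $D$ contains no extension of $S$.

**Lemma B.3.** *For every $D$, if $S\sim\pi_D$, then $(D,S)$ is regular with probability at least $1-5\omega$.*

*Proof.* The normalizing constant is at least $1$, the weight of $\emptyset$. A set with $|S\setminus D|>|S|/2$ has weight at most $(a/\sqrt\Gamma)^{|S|}=r^{|S|}$. By (9), such sets have total probability at most $2\omega$.

If $S$ has an extension $T\subset D$, then $S'=S\cup T\in\mathcal S$ and $\pi_D(S)=a^{-|T|}\pi_D(S')$. The pair $(S',T)$ determines $S$. It suffices to show that for each $S'$, the sum of $a^{-|T|}$ over the possible $T$ is at most $3\omega$.

Type (E1) contributes at most $\omega$. For type (E2) and $|T|=m$, we have $|S|\le m/\eta$, so there are at most $2^{|S'|}\le4^{m/\eta}$ choices. Also $a^{-m}\le r^{|S|}r^{m/\eta}\le2\omega r^{m/\eta}$ by (9). This type contributes at most $2\omega\sum_{m\ge1}(4r)^{m/\eta}\le2\omega$. ∎

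### B.3 The Good Event

Call $y$ *stable* if, for every nonempty $S\in\mathcal S$ and every $U\subset S$ with $|U|\ge|S|/4$,
$$\tfrac12\log\frac{\mu(y)}{\mu(y^U)}\ge(1-\gamma)\tau|U|.$$

**Lemma B.4.** *With probability at least $1-\delta$ over $h$, the unstable configurations have $\mu$-mass at most $1/(300N)$.*

*Proof.* Given $h$, the vector $X$ has law $\mu$. So the expected mass equals the probability that $X$ is unstable. By (2),
$$\frac{\mu(X^U)}{\mu(X)}=\frac{\nu(X^U)}{\nu(X)}\exp\big(-2\tau|U|-2\sqrt\tau\langle X_U,Z\rangle\big).$$
The first factor has mean one. By Jensen's inequality, for $s\in[0,1]$ the $s$-th moment of the ratio is at most $e^{-2s(1-s)\tau|U|}$. Markov's inequality with $s=\gamma/2$ shows that a given $U$ violates stability with probability at most $e^{-\gamma^2\tau|U|/2}$.

By (6) and (9), the expected mass is at most
$$\sum_{S\in\mathcal S\setminus\{\emptyset\}}2^{|S|}e^{-\gamma^2\tau|S|/8}\le2\omega.$$
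Since $2\omega/\delta\le1/(300N)$, Markov's inequality proves the lemma. ∎

For the rest of the proof of Theorem 4.2, fix such an $h$.

### B.4 Two Replicas

Let $x,y\sim\mu$ be independent, let $D$ be their disagreement set, and draw $S\sim\pi_D$. Put
$$B=D\cap S,\qquad G=D\setminus S,\qquad\mathcal I=(D,S,x_{[N]\setminus G}).$$
Let $\mathrm{Reg}$ be the event that $(D,S)$ is regular, and let $\mathrm{Reg}^*=\mathrm{Reg}\cap\{S\ne\emptyset\}$.

Given $D$ and the common spins outside it, $\mu(x)\mu(y)\propto\exp\langle x_D,Jx_D\rangle$. The law of $S$ depends only on $D$. Therefore, given $\mathcal I$,
$$x_G\sim\mu_{2J_G,v},\qquad v=2(Jx_B)_G,\qquad|v|\le2L\sqrt{|S|}. \tag{11}$$
On $\mathrm{Reg}$ the set $G$ is witness-free, so Lemma A.1 applies to (11). Conditioning on $(D,S)$ in addition to $x_{\sim i}$ can only decrease the expected conditional variance or entropy. Thus, for functions $f$ and $F\ge0$ of $x$,
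$$\mathbb E[\operatorname{Var}(f|\mathcal I);\mathrm{Reg}]\le P\,\mathcal E(f),\qquad\mathbb E[\operatorname{Ent}(F|\mathcal I);\mathrm{Reg}]\le P\,\mathcal D(F). \tag{12}$$

Let $E$ be the event that $\langle x_U,Jx_G\rangle\le(\sqrt\eta L+1)|S|$ for all $U\subset B$.

**Lemma B.5.** *On $\mathrm{Reg}^*$ we have $\mathbb P(E^c\mid\mathcal I)\le e^{-|S|}$.*

*Proof.* Fix $U\subset B$ and let $\theta=Jx_U$. This vector is determined by $\mathcal I$, and it satisfies $|\theta|\le L\sqrt{|S|}$ and $\|\theta\|_1\le R|S|$. List $G$ as $i_1,i_2,\dots$ by increasing rank in $\theta$. By Cauchy–Schwarz, the sites $i_m$ with $m<\eta|S|$ contribute at most $\sqrt\eta L|S|$ to $\langle\theta,x_G\rangle$.

Let $\theta'$ be the restriction of $\theta$ to the other sites of $G$. For $m\ge\eta|S|$, the set $\{i_1,\dots,i_m\}$ is not an extension of $S$, so $i_m$ has rank greater than $Km$. Thus $|\theta_{i_m}|$ is at most each of the $K$ entries with ranks in $(K(m-1),Km]$. It follows that
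$$|\theta'|^2\le L^2|S|/K,\qquad\|\theta'\|_1\le R|S|/K.$$

If $K\ge R$, then $\langle\theta',x_G\rangle\le|S|$ always. Otherwise $K\ge16(1+\chi L^2)^2$. The zero-field measure has mean zero, so the measure (11) has mean of norm at most $2\chi L\sqrt{|S|}$. Hence
$$\mathbb E[\langle\theta',x_G\rangle\mid\mathcal I]\le2\chi L^2|S|/\sqrt K\le|S|/2.$$
Also $\chi|\theta'|^2\le|S|/16$. By (4), the conditional probability that $\langle\theta',x_G\rangle>|S|$ is at most $e^{-2|S|}$. A union bound over the at most $2^{|S|}$ sets $U$ completes the proof. ∎

Let $V=\{i\in B:g_i(x)\ge\gamma\tau\}$ be the set of strongly favourable flips.

**Lemma B.6.** *On $\mathrm{Reg}^*\cap E$, if $y$ is stable, then $|V|\ge\eta|S|$.*

*Proof.* Suppose not. Then $U=B\setminus V$ has $|U|\ge|S|/4$, and $\langle x_U,Jx_V\rangle\le\sqrt\eta L|S|$. Apply (3) with $D\setminus U=V\cup G$:
$$\sum_{i\in U}g_i(x)\ge\big((1-\gamma)\tau-\lambda\big)|U|-(4\sqrt\eta L+2)|S|>\gamma\tau|U|.$$
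The last step uses (6). This is impossible, because $g_i(x)<\gamma\tau$ on $U$. ∎

**Lemma B.7.** *For every $f$ and every $\phi:\mathcal S\to[0,1]$,*
$$\mathbb E\big[f(x)^2\,|V|\,\phi(S)\big]\le4\,\mathcal E(f)+\tfrac\eta{200}\,\mathbb E\big[f(x)^2\,|S|\,\phi(S)\big].$$

*Proof.* For $i\in V$, write $x'=x^{\{i\}}$ and use $f(x)^2\le2(f(x)-f(x'))^2+2f(x')^2$. Since $\mu(x)<\mu(x')$, the first term contributes at most
$$2\sum_{\{x,x'\}}\min(\mu(x),\mu(x'))(f(x)-f(x'))^2\le4\,\mathcal E(f).$$
For the second term, change variables from $x$ to $x'$. We have $\mu(x)\le e^{-2\gamma\tau}\mu(x')$, and the disagreement set of $x'$ and $y$ is $D'=D\setminus\{i\}$. By (10), this term contributes at most
$$2\Gamma e^{-2\gamma\tau}\sum_{x',y,S}\ \sum_{i\in S}\mu(x')\mu(y)\pi_{D'}(S)\,\phi(S)f(x')^2.$$
Now apply (6). ∎

### B.5 Proof of Theorem 4.2: The Poincaré Inequality

Let $f=f(x)$ have mean zero and variance one. Apply Lemma B.7 with $\phi(S)=1/|S|$ and $\phi(\emptyset)=0$. Since $y$ is independent of $x$, Lemmas B.4 and B.6 give
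$$\mathbb E[f^2;\mathrm{Reg}^*\cap E]\le\tfrac1{900}+\tfrac1{200}+\tfrac4\eta\,\mathcal E(f).$$

For any random variable $\xi$ and any event $E$ of probability at least $1/2$, we have $\frac12(\mathbb E\xi)^2\le2\,\mathbb E[\xi^2;E]+2\operatorname{Var}\xi$. Hence $\mathbb E\xi^2\le4\,\mathbb E[\xi^2;E]+5\operatorname{Var}\xi$. By Lemma B.5, we may use this conditionally on $\mathcal I$ on the event $\mathrm{Reg}^*$. Lemma B.3 holds for every $D$, so also $\mathbb E[f^2;\mathrm{Reg}^c]\le5\omega$. With (12), we obtain
$$\mathbb E[f^2;\mathrm{Reg}^*\cup\mathrm{Reg}^c]\le0.03+(16/\eta+5P)\,\mathcal E(f).$$
The same bound holds for $f(y)^2$, by symmetry.

On the remaining event, $(D,S)$ is regular and $S=\emptyset$. Then (11) has zero field, so $x$ and $y$ have the same conditional law given $\mathcal I$. Therefore $\mathbb E[(f(x)-f(y))^2|\mathcal I]\le4\operatorname{Var}(f|\mathcal I)$ on this event. Altogether,
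$$2=\mathbb E(f(x)-f(y))^2\le4P\,\mathcal E(f)+4\big(0.03+(16/\eta+5P)\,\mathcal E(f)\big).$$
Thus $C_{\rm P}(\mu)\le24P+64/\eta$, and (8) gives the claim. ∎

### B.6 Proof of Theorem 4.2: The Mixing Time

Let $\rho=F\mu$ be a probability measure and write $\mathcal D=\mathcal D(F)$. We first prove
$$H(\rho|\mu)\le\Xi\,(\mathcal D+1),\qquad\Xi=C_\varepsilon e^{C(1+L)\chi}. \tag{13}$$
Let $\tilde{\mathbb P}=F(x)\mathbb P$. Under $\tilde{\mathbb P}$, the replicas $x\sim\rho$ and $y\sim\mu$ are independent, and $S\sim\pi_D$. Let $\tilde p$ and $p$ be the laws of $x_G$ given $\mathcal I$ under $\tilde{\mathbb P}$ and $\mathbb P$. By (12),
$$\tilde{\mathbb E}[H(\tilde p|p);\mathrm{Reg}]\le P\mathcal D.$$

*The size of $S$.* On $\mathrm{Reg}^*$, entropy duality and Lemma B.5 give $|S|\,\tilde{\mathbb P}(E^c|\mathcal I)\le H(\tilde p|p)+\log2$. On $\mathrm{Reg}^*\cap E$, use Lemmas B.6 and B.7 with $f=\sqrt F$ and $\phi=1$. Use $|S|\le N$ when $(D,S)$ is irregular or $y$ is unstable. This gives
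$$\tilde{\mathbb E}|S|\le5N\omega+\tfrac1{300}+P\mathcal D+\log2+\tfrac4\eta\mathcal D+\tfrac1{200}\tilde{\mathbb E}|S|.$$
Hence $\tilde{\mathbb E}|S|\le2(P+4/\eta)\mathcal D+1$.

*Transport.* Let $\ell=2L+1$, and condition on $\mathcal I$ in $\mathrm{Reg}$. The replicas agree outside $D$ and are fixed on $B$, and $y_G=-x_G$. The measure $p_0=\mu_{2J_G,0}$ is symmetric. So the $d_\ell$ distance between the conditional laws of $x_G$ and $y_G$ is at most
$$2d_\ell(\tilde p,p_0)\le2d_\ell(\tilde p,p)+2d_\ell(p_0,p).$$
By (4) and (11), $H(p_0|p)=\log\mathbb E_{p_0}e^{\langle v,x\rangle}\le2\chi L^2|S|$. Apply Lemma A.3 and average the couplings over $\mathcal I$, using the trivial cost $4\ell N$ outside $\mathrm{Reg}$:
$$d_\ell(\rho,\mu)^2\le16e^{\ell\chi}\big(P\mathcal D+2\chi L^2\,\tilde{\mathbb E}|S|\big)+4\ell\,\tilde{\mathbb E}|S|+20\ell N\omega.$$
Since $P\le e^{4L\chi}$, this is at most $C_\varepsilon e^{C(1+L)\chi}(\mathcal D+1)$.

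*From transport to entropy.* Let $Q=J+LI$. Let $\hat\rho$ and $\hat\mu$ be the laws of $z=Q^{1/2}x+Z'$ under $\rho$ and $\mu$, where $Z'$ and $Z''$ denote fresh standard Gaussians. The vector $z$ has the law of
$$(Q/\ell)^{1/2}(\sqrt\ell\,x+Z')+(I-Q/\ell)^{1/2}Z'',$$
so $\mathcal W_2(\hat\rho,\hat\mu)\le d_\ell(\rho,\mu)$.

Under $\mu$, the spins are independent given $z$. Hence $\mathbb E\operatorname{Ent}(F|z)\le\mathcal D$ and $-\nabla^2\log\hat\mu\succeq I-Q\succeq-2LI$. Moreover,
$$\nabla\log(\hat\rho/\hat\mu)=Q^{1/2}\big(\mathbb E_\rho[x|z]-\mathbb E_\mu[x|z]\big).$$
By (4) with $\chi=1$, the mean square of this vector under $\hat\rho$ is at most $4L\mathcal D$. The chain rule and Lemma A.5 give
$$H(\rho|\mu)\le\mathcal D+H(\hat\rho|\hat\mu)\le2\mathcal D+2L\,d_\ell(\rho,\mu)^2.$$
This proves (13).

*Mixing.* Let $H_j$ be the relative entropy after $j$ steps. By convexity, a step decreases it by at least $\mathcal D/N$. So (13) gives
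$$H_{j+1}-\Xi\le\big(1-\tfrac1{N\Xi}\big)(H_j-\Xi).$$
For every start, $H_0\le\bar H:=N(1+L)+2\|h\|_1$. After $\lceil N\Xi\log\bar H\rceil$ steps, the law $\rho=F\mu$ has relative entropy at most $\Xi+1$, and so $\mathbb E_\rho(\log F)_+\le\Xi+2$.

By Markov's inequality, $\rho$ is within $1/8$ in total variation of a law with density at most $2e^{8(\Xi+2)}$. The Glauber kernel is positive semidefinite with gap $1/(NC_{\rm P})$, so $O(NC_{\rm P}\Xi)$ further steps bring that law within $1/8$ of $\mu$. After enlarging the constants,
$$t_{\rm mix}\le C_\varepsilon e^{C(1+L)\chi}N\log(N+\|h\|_1),$$
and (8) completes the proof. ∎

### B.7 Proof of Corollary 4.4

All three chains are reversible. A chain with flip probabilities $c_i$ has Dirichlet form $\frac12\sum_{x,i}\mu(x)c_i(x)(f(x)-f(x^{\{i\}}))^2$. The claim follows from
$$\frac{e^{2g}}{1+e^{2g}}\le\min(1,e^{2g})\le\frac{2e^g}{1+e^g}\min(1,e^g).\qquad∎$$

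### B.8 Proof of Theorem 4.5

Consider an isolated clique of $n$ sites with couplings $\lambda/(n-1)$. Its top eigenvalue, norm and row sums all equal $\lambda$. Let $1\le j\le n/2$, and let $h^*_j$ be the sum of the $j$ largest values of $|h_i|$ in the clique.

Flipping $j$ sites of a constant configuration multiplies its weight by at most $\exp(-2\lambda j(1-j/n)+2h_j^*)$. The sets of configurations at Hamming distance less than $j$ from $\mathbf 1$ and from $-\mathbf 1$ are disjoint. One of them, $A$, has mass at most $1/2$. Then $\operatorname{Var}\mathbf 1_A$ is at least half the mass of the centre of $A$, while $\mathcal E(\mathbf 1_A)$ is at most $n$ times the mass of the sphere of radius $j$. Since $2n\le2^n$,
$$C_{\rm P}\ge4^{-n}\exp\big(2\lambda j(1-j/n)-2h_j^*\big). \tag{14}$$

*Part 1.* Take $n=N$ and $j=\lfloor\varepsilon N/2\rfloor\ge\varepsilon N/4$. With probability at least $1-e^{-cN}$ we have $\|Z\|_1\le N$, and hence $h_j^*\le(1-\varepsilon)\lambda j+\sqrt\lambda N$. By (14),
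$$\log C_{\rm P}\ge N\big(\varepsilon^2\lambda/4-2\sqrt\lambda-\log4\big)\ge N.$$

*Part 2.* Take $\lfloor N/n\rfloor$ disjoint cliques of size $n=2\lfloor\log N/(8\tau)\rfloor\ge\log N/(8\tau)$, and leave the other sites isolated. The variables $|h_i|=|\tau+\sqrt\tau X_iZ_i|$ are independent, and
$$\mathbb P(|h_i|\le1)\ge(2\pi\tau)^{-1/2}e^{-\tau/2}\ge e^{-2\tau}.$$
Each clique therefore has all $|h_i|\le1$ with probability at least $N^{-1/2}$, and with probability $1-o(1)$ some clique does. Applying (14) to it with $j=n/2$ gives
$$\log C_{\rm P}\ge n(\lambda/2-1-\log4)\ge\frac{\lambda n}4\ge\frac{\lambda\log N}{32\tau}.\qquad∎$$
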